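\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the retrieval time of an associative memory based on neural cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heusel, L\"owe and Vermet proved, without a rate, that the sequential and parallel dynamics of their neural clique memory converge. For $\alpha l^2$ independent uniform messages stored in $\log l$ blocks of $l$ neurons, we show that with high probability every trajectory reaches its limit within $O(\log^2 l)$ steps. This order is optimal for every $\alpha$ below the threshold for the stability of a message: with high probability some input converges to a given stored message, but only after order $\log^2 l$ steps. For the parallel dynamics and $\alpha$ close enough to the threshold, this input can be the message itself with a small fraction of wrong letters. The lower bound comes from showing that the random memory can simulate majority dynamics on any prescribed graph with at most $\eps\log l$ vertices, for a small $\eps>0$.
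\end{abstract}

\section{Introduction}

Heusel, L\"owe and Vermet \cite{HLV} studied a version of the associative memory of Gripon and Berrou \cite{GB} in which the contributions of the messages to a synapse are added up. The network has $N=cl$ neurons, arranged in $c$ blocks of size $l$. A \emph{word} is a set containing exactly one neuron, or letter, from each block. The stored messages $m^1,\dots,m^M$ are independent, uniformly distributed words, and the weights are
$$
W_{uv}=\#\{\mu: u,v\in m^\mu\}\quad(u\ne v),\qquad W_{uu}=0 .
$$
In particular $W$ vanishes within each block. We identify a state of the network with its set $A$ of active neurons, and write $W(u,A)=\sum_{v\in A}W_{uv}$ and $W(B,A)=\sum_{u\in B}W(u,A)$. When the neuron $u$ is updated, it becomes active if $W(u,A)\ge r$ and inactive otherwise. One step of the parallel dynamics $T$ updates all neurons at once. One step of the sequential dynamics $S$ updates the blocks $1,\dots,c$ one after the other.

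Throughout, $\alpha>0$ and $\kappa\in(0,1]$ are fixed, and
$$
c=\lceil\log l\rceil,\qquad M=\lfloor\alpha l^2\rfloor,\qquad r=\min\{\lceil\kappa c\rceil,\,c-1\}.
$$
Thus $\kappa=1$ stands for the choice $1-1/c$ in \cite{HLV}. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $l\to\infty$.

Two results of \cite{HLV} are our starting point. First, from every initial state, $S$ converges to a fixed point and $T$ converges to a fixed point or a cycle of length two. Second, if $\kappa=1-\gamma$ and $\alpha<\kappa e^{-(1+\kappa)/\kappa}$, then a message with at most $\gamma c-1$ \emph{random} errors is w.h.p.\ corrected by one step of $T$. The authors point out that worst case errors are a different matter. This leaves open how long retrieval can take. Their energy functions have a range of order $l^2\log^2 l$, which gives a bound of that order on the number of steps.

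We show that the worst case is of order $\log^2 l$ whenever $\alpha$ is below the threshold for the stability of a message. This remains so if one only admits inputs that are eventually mapped to a given message. For a range of parameters, the same ball in which random errors are corrected in one step of $T$ contains a word that is corrected only after order $\log^2 l$ steps.

The later rigorous work on sparse memories that we know of, such as \cite{GHLV,LV}, is mainly concerned with stability and one-step correction. In \cite{GHLV} the probability of correction in several steps is studied by simulation. For the Hopfield model with a small multiple of $N/\log N$ patterns, Koml\'os and Paturi \cite{KP} proved convergence in $O(\log\log N)$ parallel steps from a ball around a pattern. A recent upper bound for dense associative memories is in \cite{Ga}. Long transients are known when the weights may be designed. They can be exponential for large weights \cite{GO}, and Frischknecht, Keller and Wattenhofer \cite{FKW} constructed graphs with $n$ vertices on which majority dynamics takes $\Omega(n^2/\log^2n)$ steps; see also \cite{KMN,PW}. We are not aware of an earlier lower bound on the retrieval time of the random clique memory.

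In our problem only the input can be chosen, so a slow network has to be found inside the random matrix $W$. There is an obstacle to finding it neuron by neuron. To prevent the activity from spreading, we need that no unwanted neuron reaches the threshold, and for the same reason no neuron is available to be added last. We therefore choose all neurons at once, by a second moment argument. This succeeds because the cost of an unusually large weight is then shared by its two endpoints.

Section 2 defines the retrieval time and recalls the energy argument. The results are stated in Section 3. We prove the upper bound in Section 4, the simulation theorem in Section 5, and the lower bounds in Section 6.

\section{The retrieval dynamics}

The number of steps needed to reach the limit from the state $A$ is
$$
\tau_S(A)=\min\{t\ge0:S^{t+1}(A)=S^t(A)\},\qquad
\tau_T(A)=\min\{t\ge0:T^{t+2}(A)=T^t(A)\}.
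$$
If the trajectory converges to $m^\mu$, this is the first time at which it equals $m^\mu$.

We shall use the energy functions of \cite{HLV} with the threshold shifted by $1/2$, which makes them strictly decreasing. The argument is classical \cite{GFP}. We state it for an arbitrary symmetric integer matrix $W$ with zero diagonal and the rule that $u$ becomes active if and only if $W(u,A)\ge\theta_u$, with integers $\theta_u$. Put $\theta(A)=\sum_{u\in A}(\theta_u-\frac12)$.

\begin{proposition}\label{energy}
Along a sequential trajectory $A(t)$, the quantity
$$H_S(t)=\theta(A(t))-\tfrac12W(A(t),A(t))$$
satisfies $H_S(t+1)\le H_S(t)-\frac12$ whenever $A(t+1)\ne A(t)$. Along a parallel trajectory,
$$H_T(t)=\theta(A(t))+\theta(A(t+1))-W(A(t),A(t+1))$$
satisfies $H_T(t+1)\le H_T(t)-\frac12$ whenever $A(t+2)\neq A(t)$.
\end{proposition}

\begin{proof}
An update that changes $u$ in the state $A$ lowers the first energy by $|W(u,A)-\theta_u+\frac12|\ge\frac12$. For the second, symmetry gives
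$$
H_T(t)-H_T(t+1)=\sum_u\big(\mathbf 1_{A(t+2)}(u)-\mathbf 1_{A(t)}(u)\big)\big(W(u,A(t+1))-\theta_u+\tfrac12\big),
$$
and every non-zero term is at least $\frac12$.
\end{proof}

\emph{Majority dynamics} on a simple graph $\Gamma$ is the case where $W$ is the adjacency matrix and $\theta_g=\lfloor\deg(g)/2\rfloor+1$. Its sequential version refers to a given ordering of the vertices. If $\Gamma$ has $n$ vertices, Proposition \ref{energy} shows that every trajectory visits $O(n^2)$ different states.

\section{Bounds on the retrieval time}

Our first result holds at every load and for all $2^N$ inputs simultaneously.

\begin{theorem}\label{upper}
For all $\alpha>0$ and $\kappa\in(0,1]$ there is a constant $C$ such that w.h.p.
$$
\max_A\tau_S(A)\le C\log^2l\qquad\text{and}\qquad\max_A\tau_T(A)\le C\log^2l .
$$
\end{theorem}

For the lower bound we need the messages to be stable. The function
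$$f(x)=\kappa\log(\kappa/x)-\kappa+x$$
decreases from $\infty$ to $0$ on $(0,\kappa]$. Let $\alpha_*=\alpha_*(\kappa)\in(0,\kappa)$ be the solution of $f(\alpha_*)=1$. The exponential estimate in \cite{HLV} shows that a given message is w.h.p.\ a fixed point when $\alpha<\alpha_*$. Note that $\alpha_*>\kappa e^{-(1+\kappa)/\kappa}$.

\begin{theorem}\label{lower}
Let $\kappa\in(0,1]$ and $0<\alpha<\alpha_*$. There is $\delta>0$ such that for every fixed $\mu$, w.h.p.\ there is a state $A\supset m^\mu$ with $|A|=O(\log l)$ from which both $S$ and $T$ converge to $m^\mu$, and
$$
\tau_S(A)\ge\delta\log^2l,\qquad\tau_T(A)\ge\delta\log^2l .
$$
\end{theorem}

\begin{rem}
The bound $\alpha_*$ cannot be raised, because for $\alpha>\alpha_*$ the message $m^\mu$ is w.h.p.\ not a fixed point. Indeed, w.h.p.\ $(\alpha+o(1))l\log l$ other messages meet $m^\mu$ outside the first block, and their first letters are independent and uniform. When this many balls are thrown into $l$ bins, the largest load is w.h.p.\ $(d+o(1))\log l$, where $d>\alpha$ solves $d\log(d/\alpha)-d+\alpha=1$; see \cite{RS}. For $\alpha>\alpha_*$ one has $d>\kappa$, so a wrong neuron of the first block is activated.
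\end{rem}

The input in Theorem \ref{lower} is not a word. We now turn to the errors considered in \cite{HLV}. Let $\mathcal B(m^\mu,k)$ be the set of words that differ from $m^\mu$ in at most $k$ blocks, and put
$$
D(x)=x\log\frac x\alpha-x+\alpha,\qquad
\lambda_\gamma=\frac\kappa\gamma\Big(1-(1-\gamma)\frac{\alpha}{\alpha_*}\Big).
$$
Here $D(x)$ is the relative entropy of the Poisson law with mean $x$ with respect to the one with mean $\alpha$.

\begin{theorem}\label{words}
Let $0<\kappa<1$, $0<\gamma\le1-\kappa$ and $0<\alpha<\alpha_*$, and assume that
\begin{equation}\label{cond}
\Big(\frac{\alpha_*}{\alpha}-1\Big)D(\lambda_\gamma)<1-\frac\alpha\kappa .
\end{equation}
There is $\delta>0$ such that for every fixed $\mu$, w.h.p.\ there is a word $v\in\mathcal B(m^\mu,\gamma c-1)$ from which $T$ converges to $m^\mu$, and $\tau_T(v)\ge\delta\log^2l$.
\end{theorem}

\begin{rem}
The left hand side of \eqref{cond} tends to $0$ as $\alpha\uparrow\alpha_*$. Hence, however small $\gamma$ is, the condition holds for $\alpha$ close enough to $\alpha_*$. It also holds for parameters covered by the one-step theorem of \cite{HLV}. For $\kappa=\gamma=\frac12$, that theorem requires $\alpha<\frac12e^{-3}\approx0.0249$, while $\alpha_*\approx0.0262$. At $\alpha=0.02$ the two sides of \eqref{cond} are about $0.48$ and $0.96$. So at these parameters a random word of the ball is corrected in one step, and the slowest word of the ball that is corrected at all takes $\Theta(\log^2l)$ steps.

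We do not claim that \eqref{cond} is necessary. We also make no attempt to match the constants $\delta$ and $C$; the $\delta$ given by the proof is very small.
\end{rem}

Both lower bounds follow from the next result. It says that the memory can run a prescribed majority dynamics next to a stored message, and return to that message when the number of active vertices falls.

\begin{theorem}\label{sim}
Let $\kappa\in(0,1]$ and $0<\alpha<\alpha_*$. There is $\eps>0$ with the following property. For each $l$, prescribe a simple graph $\Gamma$ on an ordered vertex set $G$ with $|G|\le\eps c$, a set $G(0)\subset G$, and an integer $0\le a\le|G|$. Fix $\mu$.

Then w.h.p.\ one can identify $G$ with a set of neurons, and find a set $U\supset m^\mu$ of $O(\log l)$ neurons disjoint from $G$, such that the following holds. Let $A(t)$ be the trajectory of $S$ (respectively $T$) from $U\cup G(0)$, and let $G(t)$ be the sequential (respectively parallel) majority trajectory on $\Gamma$.
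\begin{enumerate}
\item If $|G(t')|\ge a$ for all $t'\le t$, then $A(t)=U\cup G(t)$.
\item If $|G(t)|\le a-c^{3/4}$ for all large $t$, then $A(t)=m^\mu$ for all large $t$.
\item Under the assumptions of Theorem \ref{words}, and with $\eps$ depending also on $\gamma$, one can arrange in addition that $U\cup G(0)=T(v)$ for some $v\in\mathcal B(m^\mu,\gamma c-1)$.
\end{enumerate}
\end{theorem}

\begin{rem}
With $a=0$ the simulation lasts forever. If $\Gamma$ is a single edge and $G(0)$ is one of its endpoints, the parallel trajectory alternates between the two endpoints. Thus for $\alpha<\alpha_*$ the cycles of length two allowed in \cite{HLV} exist w.h.p. Under the assumptions of Theorem \ref{words}, one of them is reached from $\mathcal B(m^\mu,\gamma c-1)$.
\end{rem}

\section{Proof of Theorem \ref{upper}}

The idea is that a state with many active neurons saturates the network within three steps, while a state with few has energy $O(c^2)$. Here and below $l$ is assumed to be large.

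\begin{lemma}\label{typical}
Let $K=\lceil48/\alpha\rceil$. There is a constant $C_1$ such that w.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] Every neuron belongs to at least $\alpha l/2$ messages, and all weights are at most $c$.
\item[(b)] If $A$ has at least $Kc$ neurons outside a block $b$, then fewer than $\sqrt l$ neurons $u$ of that block have $W(u,A)<r$.
\item[(c)] If $|A|\le4Kc$, then $W(A,A)\le C_1c^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
Assume (a)--(c), and let $A(t)$ be any trajectory. Call a block \emph{almost full} if fewer than $\sqrt l$ of its neurons are inactive. The total weight between a neuron $u$ and any other block is the number of messages containing $u$. So if one block is almost full, every neuron outside it receives input at least $\alpha l/2-c\sqrt l\ge r$. In particular the state in which all neurons are active is a fixed point.

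We claim that if $t\ge1$ and $|A(t)|\ge2Kc$, then $A(t+3)$ is this fixed point.

For $T$, one of the blocks $1,2$ has at least $Kc$ active neurons outside it. By (b) it is almost full at time $t+1$. All other blocks are then full at time $t+2$, and all blocks are full at time $t+3$.

For $S$, suppose first that $A(t)$ has at least $Kc$ neurons in block $1$. They were active when block $2$ was updated in step $t$, so block $2$ is almost full in $A(t)$. Hence in any case $A(t)$ has at least $Kc$ neurons outside block $1$. In the next step, block $1$ becomes almost full and the others become full. One more step fills block $1$. This proves the claim.

By (c) there is an integer $C_2$ such that $|H_S(t)|$ and $|H_T(t)|$ are at most $C_2c^2$ whenever $|A(t)|,|A(t+1)|<2Kc$. Put $t_1=4C_2c^2+2$. If $|A(t)|\ge2Kc$ for some $1\le t\le t_1+1$, the limit is reached by time $t_1+4$. Otherwise the energy stays in $[-C_2c^2,C_2c^2]$ at the times $1,\dots,t_1$, so it cannot drop by $\frac12$ at each of the $t_1-1$ steps between them. By Proposition \ref{energy} the limit is then reached before time $t_1$.
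\end{proof}

\begin{proof}[Proof of Lemma \ref{typical}]
The number of messages containing a neuron is binomial with mean $M/l$, and $\PP(W_{uv}\ge c)\le\alpha^c/c!$ decays faster than every power of $l$. Chernoff's inequality and a union bound give (a).

For (b), it suffices to take $A$ disjoint from block $b$ with $|A|=Kc$. Condition on all letters outside block $b$, and suppose that (a) holds for the neurons outside that block. The number of messages meeting $A$ is then at least
$$Kc\cdot\alpha l/2-(Kc)^2c\ge16cl.$$
Let $B$ be a set of $\lceil\sqrt l\rceil$ neurons of block $b$. Then $W(B,A)$ is bounded below by a binomial variable with mean at least $16c|B|$. As $r\le c$, Chernoff's inequality gives
$$\PP\big(W(B,A)<r|B|\big)\le e^{-2c|B|}.$$
There are at most $cN^{Kc}l^{|B|}\le e^{c|B|+O(c^2)}$ triples $(b,A,B)$, which proves (b).

For (c), we may take $|A|=k=4Kc$. With $\xi_\mu=|m^\mu\cap A|$ we have $W(A,A)=\sum_\mu\xi_\mu(\xi_\mu-1)$ and $\PP(\xi_\mu\ge j)\le(k/l)^j$. Therefore
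$$
\EE\, e^{\xi_\mu(\xi_\mu-1)/4}\le1+\sum_{j=2}^c\Big(\frac kl\Big)^je^{j(j-1)/4}\le1+\frac{2k^2}{l^2},
$$
since the ratio of consecutive terms is at most $ke^{c/2}/l=o(1)$. It follows that
$$\PP\big(W(A,A)>C_1c^2\big)\le\exp(2\alpha k^2-C_1c^2/4).$$
There are $e^{O(c^2)}$ sets $A$, so a large $C_1$ gives (c).
\end{proof}

\section{Proof of Theorem \ref{sim}}

We take $\mu=1$ and condition on $m=m^1$. We first describe a class of weight patterns that occur next to $m$.

Let $X$ be a non-empty set of $O(c)$ labels, each assigned to a block. Let $F$ be the set of pairs in $X\cup m$ whose elements lie in different blocks and are not both in $m$. For $I\subset X$, let $F(I)$ consist of the pairs of $F$ contained in $I\cup m$. A \emph{pattern} is a vector $w\in\mathbb N_0^F$, and $|w|$ denotes the sum of its entries. Let $\pi$ be the law under which the entries are independent Poisson variables with mean $\alpha$. Given another law $Q$ on patterns, write $Q_I$ and $\pi_I$ for the marginals on $F(I)$, and
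$$L_I(w)=Q_I(w)/\pi_I(w).$$
An \emph{embedding} is an injection $\varphi$ from $X$ to the neurons outside $m$ that respects the blocks. We extend it by the identity on $m$.

\begin{lemma}\label{plant}
Fix $\eta>0$ and $0<\sigma<\alpha_*/\alpha$. Let $\cE$ be a set of patterns with $Q(\cE)\to1$ such that every $w\in\cE$ satisfies
\begin{equation}\label{LR}
|w|\le c^3\qquad\text{and}\qquad L_I(w)\le l^{(1-\eta)|I|}\quad\text{for all }I\subset X.
\end{equation}
Let $Y_1,Y_2\subset X\cup m$ have at most $\sigma c$ elements each. Then w.h.p.\ there is an embedding $\varphi$ such that $(W_{\varphi(x)\varphi(y)})_{\{x,y\}\in F}\in\cE$ and
\begin{equation}\label{silent}
W(u,\varphi(Y_i))<r\qquad\text{for } i=1,2\text{ and all }u\notin\varphi(X)\cup m .
\end{equation}
\end{lemma}

We postpone the proof to the end of the section.

\begin{proof}[Proof of Theorem \ref{sim}]
The set $U$ will consist of $m$ and two further sets. A large set $R$ brings the neurons of $G$ close to the threshold, and is itself only just able to stay active. A small set $P$ adjusts the input to each neuron of $G$ exactly. For part 3 we also use a set $Z$ of wrong letters. If part 3 is not required, $Z$ is empty and everything concerning $\gamma$ and $v$ is to be ignored.

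\medskip\noindent\emph{Step 1: the constants.}
Let $s_*=\alpha_*/\alpha>1$. Since $sD(\kappa/s)=f(s\alpha)$, we have $D(\kappa/s_*)=1/s_*$. We can therefore fix $s\in(1,s_*)$ so close to $s_*$ that $\lambda=\kappa/s$ satisfies
\begin{equation}\label{c1}
\frac{s+1}2\,D(\lambda)<1,\qquad\alpha<\lambda<\kappa\le1 .
\end{equation}
For part 3, note that $(1-\gamma)\kappa/s_*+\gamma\lambda_\gamma=\kappa$, so $\lambda_\gamma>\kappa$. The function $D(x)/x$ increases for $x>\alpha$, and $D(\kappa)=f(\alpha)>1$. Hence $D(\lambda_\gamma)>\lambda_\gamma/\kappa$. Together with $s<s_*$ and \eqref{cond}, this gives
\begin{equation}\label{c2}
(1-\gamma)\lambda+\gamma\lambda_\gamma>\kappa,\qquad(s-1)D(\lambda_\gamma)<1,\qquad\alpha+(s-1)\lambda_\gamma<\kappa .
\end{equation}
The constant $\eps$ is chosen last. It is so small that $s+2\eps<s_*$ and that the $O(\eps)$ terms below do not affect these strict inequalities. Their implicit constants depend only on $\alpha,\kappa,\gamma,s$.

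\medskip\noindent\emph{Step 2: the law $Q$.}
Adding isolated inactive vertices to $\Gamma$, we may assume that $|G|=n=\lfloor\eps c\rfloor$. Let $X$ be the disjoint union of the following four sets.
\begin{itemize}
\item The set $G$. Its vertices are assigned, in their given order, to the blocks $1,\dots,n$.
\item A set $P$ of $n'=\lceil2/\lambda\rceil n$ labels, one in each of the next $n'$ blocks.
\item A set $R$, spread as evenly as possible over the remaining blocks, whose size is given by
\begin{equation}\label{size}
c+|R|+n'+a=\big\lceil(r+c^{2/3})/\lambda\big\rceil=sc+o(c).
\end{equation}
\item A set $Z$ of $\lfloor\gamma c\rfloor-1$ labels, one in each of the last $|Z|$ blocks.
\end{itemize}
For small $\eps$ these choices are possible, and every block receives $O(1)$ labels. Put
$$U=m\cup R\cup P,\qquad Y=U\cup G,$$
so that $|Y|\le(s+2\eps)c$. Let $v$ be obtained from $m$ by replacing its last $|Z|$ letters by $Z$.

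Call the pairs inside $G\cup P$ \emph{prescribed}, and the other pairs of $F$ \emph{free}. Under $Q$, the entries $w_e$ of the free pairs are independent Poisson variables with means
$$
\nu_e=\begin{cases}
\lambda&\text{if }e\subset Y,\\
\lambda_\gamma&\text{if $e$ joins $Z$ to }R\cup P\cup G(0),\\
\alpha&\text{otherwise.}
\end{cases}
$$
The prescribed entries are functions of the free ones. Inside $G$ we take the adjacency matrix of $\Gamma$, and inside $P$ all entries are $2$. Write $w(x,B)=\sum_{y\in B}w_{xy}$, where pairs outside $F$ count as $0$. For each $g\in G$ we choose the entries between $g$ and $P$ in $\{0,1,2\}$, by some fixed rule, so that
\begin{equation}\label{tune}
w(g,U)=r-\theta_g,\qquad\theta_g=\lfloor\deg_\Gamma(g)/2\rfloor+1 .
\end{equation}
If this is impossible, we set these entries to $0$.

\medskip\noindent\emph{Step 3: the set $\cE$.}
Let $x\in X$, and let $B$ be one of the sets $m$, $m\cup R$, $v$, $Y$, or $U\cup G(t)$ for some $t$ and one of the two majority trajectories. By Section 2 there are $O(c^3)$ such pairs $(x,B)$. The free part of $w(x,B)$ is a Poisson variable with mean $O(c)$. It differs from its mean by more than $c^{3/5}$ with probability $\exp(-\Omega(c^{1/5}))$.

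Let $\cE$ be the set of patterns in the support of $Q$ for which all these deviations are at most $c^{3/5}$ and \eqref{LR} holds. To see that $Q(\cE)\to1$ for a suitable $\eta$, it remains to check \eqref{LR}. The bound on $|w|$ follows from $\EE_Q|w|=O(c^2)$.

For a free pair put $\ell_e=w_e\log(\nu_e/\alpha)-\nu_e+\alpha$, which has mean $D(\nu_e)\ge0$. Choose $C_\alpha$ so that a Poisson variable with mean $\alpha$ takes each of the values $0,1,2$ with probability at least $e^{-C_\alpha}$, and put $\ell_e=C_\alpha$ for a prescribed pair. The probability $Q_I(w)$ is at most the probability of its free entries. Hence, on the support of $Q$,
$$
\log L_I(w)\le\sum_{e\in F(I)}\ell_e .
$$
We charge the mean of each $\ell_e$ to the labels in $e$. A pair meeting $Z$ is charged to an endpoint in $Z$. Any other pair meeting $m$ is charged to its endpoint in $X$. The remaining pairs are shared equally by their two endpoints. The total charge of a label is then at most
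$$
\Big(D(\lambda)+\frac{s-1}2D(\lambda)+O(\eps)\Big)c\quad\text{in }G\cup P\cup R,
\qquad
\big((s-1)D(\lambda_\gamma)+O(\eps)\big)c\quad\text{in }Z .
$$
By \eqref{c1} and \eqref{c2}, both are at most $(1-3\eta)c$ for some $\eta>0$. So $\sum_{e\in F(I)}\ell_e$ has mean at most $(1-3\eta)c|I|$.

This sum has $O(c|I|)$ independent terms, drawn from finitely many laws with finite exponential moments. By Chernoff's inequality it exceeds its mean by $\eta c|I|$ with probability at most $e^{-\eta'c|I|}$, for some $\eta'>0$. Since $\sum_{j\ge1}|X|^je^{-\eta'cj}\to0$, with probability tending to $1$ we have
$$L_I(w)\le e^{(1-2\eta)c|I|}\le l^{(1-\eta)|I|}\qquad\text{for all } I.$$

We now apply Lemma \ref{plant} with $\sigma=s+2\eps$, $Y_1=Y$ and $Y_2=v$, and identify $X$ with its image. The rest of the proof is deterministic.

\medskip\noindent\emph{Step 4: the inputs.}
For $x\in G\cup P$, equation \eqref{size} gives
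$$W(x,m\cup R)=r-\lambda(n'+a)+o(c).$$
The total weight between $g$ and $P$ required by \eqref{tune} is therefore $\lambda(n'+a)-\theta_g+o(c)$. This lies in $[0,2n']$, because $\lambda n'\ge2n$, $\theta_g\le n$, $a\le n'$ and $\lambda<1$. Thus \eqref{tune} holds for all $g\in G$. For $x\in P$ the same formula gives
\begin{equation}\label{inP}
W(x,U)=r-\lambda(n'+a)+2n'+o(c)\ge r .
\end{equation}
For $x\in R$ all pairs are free, and \eqref{size} gives
\begin{equation}\label{inR}
W(x,U\cup G(t))=r+c^{2/3}+\lambda\big(|G(t)|-a\big)+O(c^{3/5}).
\end{equation}
For $x\in Z$ we have $W(x,Y)\le(\alpha+(s-1)\lambda_\gamma+O(\eps))c<r$ by \eqref{c2}. Together with \eqref{silent}, this shows that a state contained in $Y$ never activates a neuron outside $Y$. Finally, once all neurons of $m$ are active they stay active, because $r\le c-1$.

\medskip\noindent\emph{Step 5: the trajectories.}
By \eqref{tune}, as long as all of $U$ is active, a neuron $g\in G$ reaches the threshold exactly when at least $\theta_g$ of its neighbours in $\Gamma$ are active. So $G$ follows the majority rule, and under $S$ it is updated in the given order. By \eqref{inP}, the set $P$ stays active as long as $U$ is active. In step $t$, the neurons of $R$ see $G(t-1)$ under $T$. Under $S$ they see $G(t)$, since their blocks come after those of $G$. By \eqref{inR} they stay active if this set has at least $a$ elements. Part 1 follows by induction.

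For part 2, recall that all weights are non-negative. The same induction over the updates therefore gives $m\subset A(t)\subset U\cup G(t)$ for \emph{all} $t$. If $|G(t)|\le a-c^{3/4}$ for all large $t$, then \eqref{inR} shows that from some time on all of $R$ is inactive. After that, a neuron $x\in G\cup P$ receives at most
$$W(x,m)+2(n+n')\le(\lambda+O(\eps))c<r .$$
Only $m$ remains active.

For part 3 we compute $T(v)$. A neuron of $m$ receives at least $|m\cap v|-1=c-\lfloor\gamma c\rfloor\ge r$, because $\gamma\le1-\kappa$. For $x\in X$ we have
$$
\frac{W(x,v)}c=o(1)+\begin{cases}
(1-\gamma)\lambda+\gamma\lambda_\gamma&\text{if }x\in R\cup P\cup G(0),\\
(1-\gamma)\lambda+\gamma\alpha&\text{if }x\in G\setminus G(0),\\
\alpha&\text{if }x\in Z .
\end{cases}
$$
The first value exceeds $\kappa$ by \eqref{c2}, and the other two are smaller than $\kappa$ by \eqref{c1}. All other neurons stay inactive by \eqref{silent}. Hence $T(v)=U\cup G(0)$.
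\end{proof}

We now prove the lemma. Weighting a second moment by a truncated likelihood ratio is a standard device for planted subgraphs; see for example \cite{AV}. Here we also have to deal with the dependence between the weights, and with \eqref{silent}.

\begin{proof}[Proof of Lemma \ref{plant}]
Give each label a pool of $h=\lfloor(l-1)/|X|\rfloor$ neurons in its block, the pools being disjoint from each other and from $m$. Let $\Phi$ be the set of embeddings that map each label into its pool. Let $\Omega(\varphi,w)$ be the event that the weights on $\varphi(F)$ form the pattern $w$ and that no message contains two pairs of $\varphi(F)$. Put
$$
\Xi=\frac1{|\Phi|}\sum_{\varphi\in\Phi}\sum_{w\in\cE}L_X(w)\,\mathbf 1_{\Omega(\varphi,w)} .
$$
All error terms below are uniform in the embeddings and in the patterns of $\cE$.

\medskip\noindent\emph{First moment.}
Consider a family $F'$ of $O(c^2)$ pairs of neurons, each pair joining two different blocks. A random word contains a given pair with probability $l^{-2}$, and two given pairs with probability at most $l^{-3}$. So it contains $e\in F'$ and no other pair of $F'$ with probability $\rho_e=l^{-2}(1+O(c^2/l))$. It contains no pair of $F'$ with probability $\rho_0=1-|F'|l^{-2}+O(c^4l^{-3})$. In particular
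\begin{equation}\label{rho}
\rho_0^{\,M-1-j}=(1+o(1))\,e^{-\alpha|F'|}\qquad(0\le j\le2c^3).
\end{equation}
With $F'=\varphi(F)$, the multinomial formula for the messages $m^2,\dots,m^M$ gives
$$
\PP(\Omega(\varphi,w))=\frac{(M-1)!}{(M-1-|w|)!}\,\rho_0^{\,M-1-|w|}\prod_e\frac{\rho_e^{w_e}}{w_e!}=(1+o(1))\,\pi(w).
$$
Hence $\EE\,\Xi=(1+o(1))Q(\cE)\to1$.

\medskip\noindent\emph{Second moment.}
Let $\varphi,\varphi'\in\Phi$ agree exactly on $I\subset X$. As the pools are disjoint, $\varphi(F)\cap\varphi'(F)=\varphi(F(I))$. The events $\Omega(\varphi,w)$ and $\Omega(\varphi',w')$ are disjoint unless $w$ and $w'$ agree on $F(I)$. In that case they define a vector $\bar w$ on $F'=\varphi(F)\cup\varphi'(F)$ with $|\bar w|\le2c^3$.

If both events occur, every message contains at most two pairs of $F'$. Let $k_e$ be the number of messages containing only $e$, and $k_{ee'}$ the number containing the two pairs $e$ and $e'$. Then $k_e+\sum_{e'}k_{ee'}=\bar w_e$. By \eqref{rho}, given values of these numbers have probability at most
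$$
(1+o(1))\,e^{-\alpha|F'|}\prod_e\frac{\alpha^{k_e}}{k_e!}\prod_{\{e,e'\}}\frac{(\alpha/l)^{k_{ee'}}}{k_{ee'}!}.
$$
We use $\alpha^{k_e}/k_e!\le(2c^3/\alpha)^{\bar w_e-k_e}\alpha^{\bar w_e}/\bar w_e!$ and sum over the $k_{ee'}$. This yields
\begin{align*}
\PP\big(\Omega(\varphi,w)\cap\Omega(\varphi',w')\big)
&\le(1+o(1))\exp\Big(\frac{4c^6|F'|^2}{\alpha l}\Big)\prod_{e\in F'}\frac{e^{-\alpha}\alpha^{\bar w_e}}{\bar w_e!}\\
&=(1+o(1))\,\frac{\pi(w)\pi(w')}{\pi_I(w)} .
\end{align*}
Multiply by $L_X(w)L_X(w')$ and sum, first over the $w'$ that agree with $w$ on $F(I)$ and then over $w\in\cE$. The result is at most
$$(1+o(1))\sum_{w\in\cE}Q(w)L_I(w)\le(1+o(1))\,l^{(1-\eta)|I|}.$$
For independent uniform $\varphi,\varphi'\in\Phi$, the labels belong to $I$ independently with probability $1/h$. Therefore
$$
\EE\,\Xi^2\le(1+o(1))\big(1+l^{1-\eta}/h\big)^{|X|}\to1,
$$
and $\Xi\to1$ in probability.

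\medskip\noindent\emph{The other neurons.}
Condition on $\Omega(\varphi,w)$ and on which messages contain which pairs of $\varphi(F)$. The messages are then still independent. At most $c^3$ of them are conditioned to contain one given pair and no other, and the rest are conditioned to contain none. Fix $u\notin\varphi(X)\cup m$ and $B=\varphi(Y_i)$. Then
$$W(u,B)=\sum_{\mu\ge2}\xi_\mu,\qquad \xi_\mu=\mathbf 1_{\{u\in m^\mu\}}|m^\mu\cap B|.$$

A message of the first kind has exactly two neurons in $\varphi(X)\cup m$, since a third would create a second pair. It contains $u$ with conditional probability at most $l^{-3}/\rho_e\le2/l$. For fixed $t>0$, these messages together contribute a factor $1+o(1)$ to the conditional expectation of $e^{tW(u,B)}$. For a message of the second kind, the conditional expectation of $e^{t\xi_\mu}-1$ is at most
$$
\frac1{\rho_0\,l}\Big(e^{|B|(e^t-1)/l}-1\Big)\le(1+o(1))\frac{\sigma c\,(e^t-1)}{l^2}.
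$$
Take $e^t=\kappa/(\sigma\alpha)>1$. The conditional probability that $W(u,B)\ge r$ is then at most
$$
\exp\big(-t\kappa c+\sigma\alpha c(e^t-1)+o(c)\big)=l^{-f(\sigma\alpha)+o(1)} .
$$
As $\sigma\alpha<\alpha_*$, we have $f(\sigma\alpha)>1$. A union bound over $u$ and $i$ shows that \eqref{silent} fails with conditional probability $o(1)$.

Consequently, the part $\Xi'$ of $\Xi$ that comes from embeddings violating \eqref{silent} satisfies $\EE\,\Xi'\to0$. So $\Xi-\Xi'>0$ w.h.p., which gives the required embedding.
\end{proof}

\section{Proof of Theorems \ref{lower} and \ref{words}}

We need a slow graph to which Theorem \ref{sim} can be applied. Recursive counters are the usual way to produce long transients \cite{GO,FKW,PW}. Ours must run for quadratically many steps under both update rules, and must keep the number of active vertices constant until the end. We therefore include a complete construction.

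\begin{lemma}\label{clock}
For every $J\ge1$ there are an ordered simple graph with at most $10^5\cdot3^J$ vertices and a set $G(0)$ such that, for both sequential and parallel majority dynamics,
$$
|G(t)|=|G(0)|\quad\text{for }t<9^J,\qquad|G(t)|\le|G(0)|-3^J\quad\text{for all large }t .
$$
\end{lemma}

\begin{proof}[Proof of Theorems \ref{lower} and \ref{words}]
Take $\eps$ from Theorem \ref{sim}, and let $J$ be maximal with $10^5\cdot3^J\le\eps c$. Then $3^J\ge c^{3/4}$ for large $l$, and $9^J\ge\delta\log^2l$ with $\delta=(\eps/(3\cdot10^5))^2$. Apply Theorem \ref{sim} to the graph of Lemma \ref{clock}, with $a=|G(0)|$. By part 1, $A(t)=U\cup G(t)\ne m^\mu$ for $t<9^J$. By part 2, $A(t)=m^\mu$ for large $t$. This proves Theorem \ref{lower}. The word $v$ of part 3 has $T(v)=A(0)$, which proves Theorem \ref{words}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clock}]
We first build a weighted system of $\pm1$ spins. It is a chain of twisted ring (Johnson) counters, each making nine moves for every move of the one above it.

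\medskip\noindent\emph{The spins.}
For $0\le j\le J$, level $j$ consists of spins $x_{j,1},\dots,x_{j,18}$. Level $J+1$ consists of two spins $p_{J+1},q_{J+1}$. For $1\le j\le J$ define the linear forms
$$
p_j=x_{j,1}-x_{j,3}+\dots+x_{j,17},\qquad q_j=x_{j,2}-x_{j,4}+\dots+x_{j,18}.
$$
Each spin of level $j$ occurs in one of them, which we call \emph{its form}. For $0\le j\le J$, \emph{ring $j$} is the cyclic list
$$(y_1,\dots,y_{20})=(x_{j,1},\dots,x_{j,18},p_{j+1},q_{j+1}).$$
With $y_0=-y_{20}$, put
$$
\Psi_j=\beta_j\sum_{i=0}^{19}\omega_i\,y_iy_{i+1},\qquad\beta_j=3^j(3^{j+1}-1),\qquad\omega_i=20-i\quad(0\le i\le18).
$$
We take $\omega_{19}=11$ for $j<J$ and $\omega_{19}=21$ for $j=J$. Note that
\begin{equation}\label{gear}
9\beta_{j-1}<\beta_j\le12\beta_{j-1}\qquad(j\ge1).
\end{equation}
The sum $\Psi=\sum_j\Psi_j$ has the form $\sum_{\{x,x'\}}\Lambda_{xx'}xx'$, where the sum runs over pairs of distinct spins. An update replaces $x$ by the sign of $\partial\Psi/\partial x$. We call $x$ \emph{unstable} if $x\,\partial\Psi/\partial x<0$. Initially all spins are $+1$.

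\medskip\noindent\emph{The order of the flips.}
We claim that, whichever unstable spins are flipped at each stage, the spins $p_{J+1},q_{J+1}$ never flip, and the entries of each ring change sign in the cyclic order $y_1,\dots,y_{20},y_1,\dots$

Suppose that this has been true so far. After $k$ flips on level $j$ we have $p_j=(-1)^{\lceil k/2\rceil}$ and $q_j=(-1)^{\lfloor k/2\rfloor}$. So each flip of a spin reverses its form, and the two forms alternate. In each ring exactly one product $y_iy_{i+1}$ equals $-1$. It lies between the entry that changed \emph{last} and the entry that is \emph{next}; initially these are $y_{20}$ and $y_1$. The spins $p_{J+1}$ and $q_{J+1}$ are strictly stable, because they agree and the weight $21$ joining them exceeds their other weights, $2$ and $20$.

For a spin $x$ of level $j\le J$, and for its form $y$ if $j\ge1$, the weights give
$$
x\frac{\partial\Psi_j}{\partial x}\ \begin{cases}=-\beta_j&x\text{ next},\\=\beta_j&x\text{ last},\\\ge5\beta_j&\text{otherwise,}\end{cases}
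\qquad
y\frac{\partial\Psi_{j-1}}{\partial y}=\begin{cases}9\beta_{j-1}&y\text{ next},\\-9\beta_{j-1}&y\text{ last},\\13\beta_{j-1}\text{ or }31\beta_{j-1}&\text{otherwise.}\end{cases}
$$
Here the position of $x$ refers to ring $j$, and that of $y$ to ring $j-1$. If $x$ is next or last, then flipping $x$ reverses $y$, so $x\,\partial\Psi_{j-1}/\partial x=y\,\partial\Psi_{j-1}/\partial y$. For $j\ge1$, inequality \eqref{gear} now gives three cases.
\begin{itemize}
\item If $x$ is neither next nor last, then $x\,\partial\Psi/\partial x\ge5\beta_j-31\beta_{j-1}>0$.
\item If $x$ is last, then $x\,\partial\Psi/\partial x\ge\beta_j-9\beta_{j-1}>0$.
\item If $x$ is next, then $y$ is the one of $p_j,q_j$ that is due to change first, so $y$ is not last. If $y$ is next, then $x\,\partial\Psi/\partial x=-\beta_j+9\beta_{j-1}<0$. If not, then $x\,\partial\Psi/\partial x\ge-\beta_j+13\beta_{j-1}>0$.
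\end{itemize}
Thus there are no ties, and a spin of level $j$ is unstable exactly when it is next in ring $j$ and either $j=0$ or its form is next in ring $j-1$. In particular no ring involves two unstable spins. Flipping any non-empty set of unstable spins therefore advances the rings concerned by one place and increases $\Psi$. This proves the claim, and shows that both dynamics reach a state without unstable spins.

\medskip\noindent\emph{The running time.}
In the final state, no ring $j$ has a spin $x$ of level $j$ as its next entry. Otherwise take the least such $j$. Then either $j=0$, or the next entry of ring $j-1$ is one of $p_j,q_j$ and hence is the form of $x$. In both cases $x$ would be unstable. Since $p_{J+1}$ never flips, it follows that $x^*=x_{J,18}$ flips exactly once.

By the cyclic order, when level $j+1$ has made $2k$ flips, level $j$ has made at least $18k$. So by the time $x^*$ flips, level $0$ has made at least $18\cdot9^J$ flips, and $x_{0,1}$ has flipped at least $9^J$ times. A spin flips at most once in a step of either dynamics. Hence $x^*=1$ at all times $t<9^J$.

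\medskip\noindent\emph{The graph.}
We remove signs and weights by the usual device of representing a spin by two classes of vertices. Let $j(x)$ be the level of $x$. Replace $x$ by classes $V(x,1)$ and $V(x,-1)$ of $800\cdot3^{j(x)}$ vertices each, except that $V(x^*,1)$ is twice as large. The total number of vertices is less than $10^5\cdot3^J$.

Whenever $\Lambda_{xx'}\ne0$ and $\zeta=\pm1$, join $V(x,\zeta)$ to $V(x',\zeta\operatorname{sgn}\Lambda_{xx'})$ by a simple biregular bipartite graph with $E=4800|\Lambda_{xx'}|$ edges. Such a graph between classes of sizes $k$ and $k'$ exists if both sizes divide $E$ and $E\le kk'$: join $\lfloor ik/E\rfloor$ to $i\bmod k'$ for $0\le i<E$. These conditions hold here. The spin $x$ occurs only in the rings $j(x)$ and $j(x)-1$, so $3^{j(x)}$ divides $3\Lambda_{xx'}$, and likewise for $x'$. Each of at most two rings contributes one term to $\Lambda_{xx'}$, so $|\Lambda_{xx'}|\le126\cdot3^{j(x)+j(x')}$; and $4800\cdot126\le800^2$.

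We represent a spin configuration by making $V(x,\zeta)$ active if $x=\zeta$ and inactive otherwise. For a vertex of $V(x,\zeta)$, the number of active neighbours minus the number of inactive ones is then
$$
\frac{4800}{|V(x,\zeta)|}\;\zeta\,\frac{\partial\Psi}{\partial x}.
$$
So the majority rule on the two classes of $x$ performs the update of $x$. These two classes span no edge, and we list their vertices consecutively. Both majority dynamics therefore reproduce the corresponding spin dynamics. Let $G(0)$ represent the initial configuration. The number of active vertices after each step is constant until $x^*$ flips, and is smaller by $800\cdot3^J$ from then on.
\end{proof}

\end{document}
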